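\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=2cm,right=2cm]{geometry}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tX}{\widetilde X}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\title{Double Descent from a Single Resolvent:\\ A Short Proof of the Bias and Variance Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The test error of random features regression splits into a bias and three variances, caused by the label noise, the initialization and the sampling of the data. Using the replica method, d'Ascoli, Refinetti, Biroli and Krzakala expressed these terms through six high-dimensional limits. Later proofs replace the features by Gaussian ones and then apply operator-valued free probability or approximate message passing. We give a short proof that works directly on the nonlinear model. Once the test point is appended to the training set, the predictor can be read off one column of one resolvent. The Gaussian Poincar\'e inequality and one rank-one update show that the average of this resolvent over the features is the resolvent of linear ridge regression. The terms for a single learner and for an ensemble then follow by differentiating two scalar equations. The proof covers the activations of the original statement and does not require them to be centered.
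\end{abstract}

\section{Introduction}

Models with enough parameters to fit their training data can still generalize well. As the number of parameters grows, the test error often peaks near the interpolation threshold and then falls again, a behavior known as \emph{double descent} \cite{belkin}. Experiments on neural networks trace much of this effect to the randomness of the initial weights, and show that averaging several networks removes most of the peak \cite{geiger}.

The random features (RF) model \cite{rahimi} allows these observations to be made quantitative. For this model, d'Ascoli, Refinetti, Biroli and Krzakala \cite{drbk} obtained the bias and each source of variance from six limits, denoted $\Psi_1,\Psi_2^v,\Psi_3^v,\Psi_2^e,\Psi_3^e,\Psi_2^d$. Their calculation is heuristic. Each limit is the trace of a product of several dependent random matrices, and the rigorous treatments that followed use substantial machinery to evaluate such traces.

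Here we prove the six limits without forming these products. Because the test point has the same law as the training points, it can be treated as one of them, and only the resolvent of the enlarged Gram matrix has to be studied.

\paragraph{Contributions}
\begin{itemize}
\item We give a complete proof of the main result of \cite{drbk}, with the limits in closed form. The only random matrix inputs are the Marchenko--Pastur law and the standard bound on the norm of a Gaussian matrix. No Gaussian equivalence theorem, linear pencil, free probability or state evolution is used.
\item We allow any activation which, with its derivative, grows at most exponentially. A nonzero mean, as for the ReLU, enters only as a rank-one perturbation.
\item The proof shows that an infinite ensemble behaves as linear ridge regression. The single-learner and ensemble terms are the same derivative in the penalty, taken with one parameter free or held fixed.
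\end{itemize}

\paragraph{Related work}
The limits themselves are known, and what we add is the proof. Mei and Montanari \cite{mm} established the three single-learner terms through the log-determinant of a block matrix with several auxiliary parameters. Closest to our result is the work of Adlam and Pennington \cite{ap}, who obtained a finer decomposition containing all six terms. They use Gaussian equivalents, linear pencils and operator-valued free probability. Loureiro et al.\ \cite{loureiro} treat ensembles with general convex losses by approximate message passing on Gaussian covariates, and Lin and Dobriban \cite{ld} treat orthogonal weights. The succinct derivation of Atanasov et al.\ \cite{azp} also starts from Gaussian equivalence and free probability.

Several of our ingredients have earlier sources. Lemma~\ref{lem:loo} rests on the leave-one-out formula behind generalized cross-validation (GCV) \cite{allen,ghw}. Adlam and Pennington noticed from their final formulas that the RF test error agrees with GCV \cite{ap2}, and their answer in \cite{ap} involves the two traces that we differentiate. GCV has since been analyzed for wide RF models \cite{wz}, for sketched ensembles \cite{pl}, and for polynomial features through a Gaussian comparison \cite{yms}. Lemma~\ref{lem:kernel} is a weak form of El Karoui's linearization of kernel matrices \cite{elk}. The first half of Lemma~\ref{lem:res} is a weak form of a theorem of Louart, Liao and Couillet \cite{llc}, who also point out the use of derivatives in the penalty. They left the test error as a conjecture, later addressed with a matrix Dyson equation \cite{lp}. The effective ridge of an averaged RF predictor is due to Jacot et al.\ \cite{jacot}, for Gaussian features. Applying the Poincar\'e inequality to resolvents is classical \cite{ps}.

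The simplification comes from the way these ideas are combined. Exchangeability of the test point means that estimates in the normalized Hilbert--Schmidt norm suffice, and such estimates take a few lines each. We assume none of the results on RF models cited above.

\section{Model}

The training inputs $x_1,\dots,x_N$, the test input $x$ and the feature vectors $\theta_1,\dots,\theta_P$ are independent standard Gaussian vectors in $\R^D$. They form the rows of $X\in\R^{N\times D}$ (training inputs only) and $\Theta\in\R^{P\times D}$. The labels are $y_i=\langle\beta,x_i\rangle+\varepsilon_i$, where $\|\beta\|=F$ and the $\varepsilon_i$ are independent $\mathcal N(0,\tau^2)$ variables. For a fixed $\lambda>0$, the predictor is
\[
\hat f(x)=\sum_{j=1}^P\hat a_j\,\sigma\Big(\frac{\langle\theta_j,x\rangle}{\sqrt D}\Big),\qquad
\hat a=\arg\min_{a\in\R^P}\ \frac1N\sum_{i=1}^N\Big(y_i-\sum_{j=1}^Pa_j\,\sigma\Big(\frac{\langle\theta_j,x_i\rangle}{\sqrt D}\Big)\Big)^2+\frac{P\lambda}{D}\|a\|^2 .
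\]
As in \cite{drbk}, $\sigma$ is weakly differentiable with $|\sigma(u)|,|\sigma'(u)|\le c_0e^{c_1|u|}$. We take its continuous version. With $u\sim\mathcal N(0,1)$, put
\[
\mu_0=\E\,\sigma(u),\qquad \mu_1=\E\,u\sigma(u),\qquad \mu_\star^2=\E\,\sigma(u)^2-\mu_0^2-\mu_1^2\ge0 .
\]
All limits are taken as $D\to\infty$ with $P/D\to\psi_1$ and $N/D\to\psi_2$, where $0<\psi_1,\psi_2<\infty$. A subscript on $\E$ or $\Var$ lists the variables integrated out, and a bare $\E$ integrates out all of them.

\section{Analytical results}

\paragraph{Decomposition of the test error}
Averaging successively over $\varepsilon$, $\Theta$ and $X$ splits $\E(\langle\beta,x\rangle-\hat f(x))^2$ into the four terms
\begin{align*}
\mathcal E_{\rm Noise}&=\E\Var_\varepsilon\hat f(x), &
\mathcal E_{\rm Init}&=\E\Var_\Theta\E_\varepsilon\hat f(x),\\
\mathcal E_{\rm Samp}&=\E\Var_X\E_{\Theta,\varepsilon}\hat f(x), &
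\mathcal E_{\rm Bias}&=\E\big(\langle\beta,x\rangle-\E_{X,\Theta,\varepsilon}\hat f(x)\big)^2 .
\end{align*}

\paragraph{Main result}
Set
\[
\kappa=\lambda\psi_1\psi_2,\qquad \delta(t)=\mu_\star^2t+\frac{\mu_1^2t}{1+\mu_1^2t},
\]
and let $t>0$ be the solution of
\begin{equation}\label{eq:t}
\big(\psi_1-\delta(t)\big)\big(\psi_2-\delta(t)\big)=\kappa t,\qquad \delta(t)<\min(\psi_1,\psi_2).
\end{equation}
There is exactly one solution, since on this range the left side is nonincreasing from $\psi_1\psi_2$ and the right side increases from $0$. Define
\[
\ell=\frac{\mu_1^2t}{1+\mu_1^2t},\qquad \omega=t\delta'(t)=\delta(t)-\ell^2,\qquad \Delta=(\psi_1-\ell^2)(\psi_2-\ell^2)-\omega^2 .
\]
Both $\psi_1-\ell^2$ and $\psi_2-\ell^2$ exceed $\omega\ge0$, so $\Delta>0$.

\begin{theorem}
The following limits hold:
\begin{align}
\E\big[\langle\beta,x\rangle\hat f(x)\big]&\to F^2\Psi_1, & \Psi_1&=\ell,\label{eq:1}\\
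\E\big[(\E_\varepsilon\hat f(x))^2\big]&\to F^2\Psi_2^v, & \Psi_2^v&=2\ell-1+\frac{\psi_2}{\Delta}\Big[(1-\ell)^2(\psi_1-\ell^2)+\ell(1-\ell)\,\omega\Big],\label{eq:2}\\
\E\big[\Var_\varepsilon\hat f(x)\big]&\to\tau^2\Psi_3^v, & \Psi_3^v&=\frac{\psi_2(\psi_1-\ell^2)}{\Delta}-1,\label{eq:3}\\
\E\big[(\E_{\Theta,\varepsilon}\hat f(x))^2\big]&\to F^2\Psi_2^e, & \Psi_2^e&=2\ell-1+\frac{\psi_2(1-\ell)^2}{\psi_2-\ell^2},\label{eq:4}\\
\E\big[\Var_\varepsilon\E_\Theta\hat f(x)\big]&\to\tau^2\Psi_3^e, & \Psi_3^e&=\frac{\ell^2}{\psi_2-\ell^2},\label{eq:5}\\
\E\big[(\E_{X,\Theta,\varepsilon}\hat f(x))^2\big]&\to F^2\Psi_2^d, & \Psi_2^d&=\ell^2.\label{eq:6}
\end{align}
\end{theorem}

The superscripts follow \cite{drbk} and mean \emph{vanilla}, \emph{ensemble} and \emph{divide and conquer}.\footnote{In the display of \cite{drbk} corresponding to \eqref{eq:5}, the variance is taken jointly over $\varepsilon$ and $\Theta$. That quantity is $\mathcal E_{\rm Noise}+\mathcal E_{\rm Init}$, whose limit is also given by the theorem and is not proportional to $\tau^2$. The trace that defines $\Psi_3^e$ in that paper, and the ensembling formula that uses it, correspond to \eqref{eq:5}.} In that paper the $\Psi$'s are written as Hessian traces at a saddle point. Appendix~\ref{app:replica} shows that, after some misprints are corrected, those expressions equal the ones above.

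The proof is in Appendix~\ref{app:proof} and has three steps.
\begin{enumerate}
\item \emph{Appending the test point.} The weights that $\hat f(x)$ gives to the labels form one column of a resolvent $G$, divided by its diagonal entry. This entry concentrates, by the Poincar\'e inequality.
\item \emph{Averaging over the features.} The denominators in the Sherman--Morrison formula are diagonal entries of the companion resolvent, so they concentrate for the same reason. It follows that $\E_\Theta G$ is close to the resolvent of a Wishart matrix.
\item \emph{Differentiating in the penalty.} The Marchenko--Pastur law gives the limits of two traces. Their derivatives give the vanilla and ensemble terms, and rotation invariance gives $\Psi_2^d$.
\end{enumerate}

\section{Analysis of Bias and Variances}

By the theorem, the four terms of the decomposition satisfy
\begin{align*}
\mathcal E_{\rm Noise}&\to\tau^2\Big(\frac{\psi_2(\psi_1-\ell^2)}{\Delta}-1\Big), &
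\mathcal E_{\rm Init}&\to F^2(\Psi_2^v-\Psi_2^e)=F^2\,\frac{\psi_2(1-\ell)\,\omega}{\Delta}\Big(\ell+\frac{(1-\ell)\,\omega}{\psi_2-\ell^2}\Big),\\
\mathcal E_{\rm Bias}&\to F^2(1-\ell)^2, &
\mathcal E_{\rm Samp}&\to F^2(\Psi_2^e-\Psi_2^d)=F^2\,\frac{\ell^2(1-\ell)^2}{\psi_2-\ell^2}.
\end{align*}
Suppose that $\mu_1\mu_\star\ne0$, and let $\lambda\to0$ in these limits. Then $t$ stays bounded, so \eqref{eq:t} forces $\delta(t)\to\min(\psi_1,\psi_2)$. In this limit $\ell\in(0,1)$ and $\omega>0$ depend on the ratios only through $\min(\psi_1,\psi_2)$, and $\Delta=\omega\,|\psi_1-\psi_2|$.

\paragraph{Interpolation threshold}
The noise and initialization variances diverge like $|\psi_1-\psi_2|^{-1}$. The bias and the sampling variance do not involve $\Delta$ and stay finite.

\paragraph{Overparametrized regime}
For $\psi_1>\psi_2$, the bias and the sampling variance are independent of $\psi_1$, and the initialization variance equals $F^2\psi_2(1-\ell)/(\psi_1-\psi_2)$. These are the behaviors described in \cite{drbk}.

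\section{On the effect of ensembling}

Average $K$ learners with independent features, trained on the same data. Given the data and the test point, the learners are independent. Expanding the square therefore shows that the test error tends to
\[
F^2(1-2\Psi_1)+\frac1K\big(F^2\Psi_2^v+\tau^2\Psi_3^v\big)+\Big(1-\frac1K\Big)\big(F^2\Psi_2^e+\tau^2\Psi_3^e\big).
\]
If the learners are trained on $K$ disjoint parts of equal size, the last bracket becomes $F^2\Psi_2^d$, and $\psi_2$ is replaced by $\psi_2/K$ throughout.

The proof also identifies the infinite ensemble. Put $\nu=\psi_1-\delta(t)$, $a=\kappa+\mu_\star^2\nu$ and $b=\mu_1^2\nu$. Then
\begin{equation}\label{eq:lin}
\E\big(\E_\Theta\hat f(x)-f_{\rm lin}(x)\big)^2\to0,\qquad f_{\rm lin}(x)=b\,x^\top\big(bX^\top X+aD\,I\big)^{-1}X^\top y .
\end{equation}
The ensemble terms are thus those of linear ridge regression, which explains why they have no peak at $P=N$.

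\appendix
\section{Proof of the Main Result}\label{app:proof}

\subsection{Toolkit}

Write $x_0=x$ and $n=N+1$, and let $\tX$ have rows $x_0,\dots,x_N$. Define the $n\times P$ matrix $Z$, with columns $z_j$, and three square matrices by
\[
Z_{ij}=\frac1{\sqrt D}\,\sigma\Big(\frac{\langle x_i,\theta_j\rangle}{\sqrt D}\Big),\qquad
S=\frac{\tX\tX^\top}{D},\qquad G=(ZZ^\top+\kappa)^{-1},\qquad H=(Z^\top Z+\kappa)^{-1}.
\]
A bar denotes $\E_\Theta$. The singular value decomposition of $Z$ gives
\begin{equation}\label{eq:svd}
\|G\|,\|H\|\le\kappa^{-1},\qquad\|GZ\|\le\kappa^{-1/2},\qquad I-Z^\top GZ=\kappa H,\qquad P-\kappa\Tr H=n-\kappa\Tr G .
\end{equation}

\paragraph{Classical facts}
\begin{itemize}
\item[(F1)] \emph{Poincar\'e inequality} \cite{ps}. A bounded, locally Lipschitz function $f$ of a standard Gaussian vector satisfies $\Var f\le\E\|\nabla f\|^2$.
\item[(F2)] \emph{Mehler's formula.} If $u,u'$ are jointly Gaussian and standard with correlation $c$, and $f,\tilde f$ have orthonormal Hermite coefficients $f_k,\tilde f_k$, then $\E f(u)\tilde f(u')=\sum_{k\ge0}f_k\tilde f_kc^k$.
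\item[(F3)] \emph{Marchenko--Pastur law} \cite{mp,ps}. Let $a>0$, $b\ge0$ and $L=(a+bS)^{-1}$. Then $\frac1D\E\Tr L\to g$, the positive root of
\[
ag+\frac{bg}{1+bg}=\psi_2 .
\]
Since $aL+bSL=I$, also $\frac1D\E\Tr SL\to g/(1+bg)$. (For $b=0$ this is immediate.)
\item[(F4)] If differentiable convex functions on $(0,\infty)$ converge pointwise to a differentiable function, then their derivatives converge to its derivative \cite[Theorem 25.7]{rock}.
\end{itemize}

\paragraph{Moments}
Call a sequence of random variables $\xi$ \emph{tame} if $\limsup_D\E|\xi|^p<\infty$ for every $p\ge1$. Sums, products and conditional expectations preserve tameness. By uniform integrability, \emph{a tame sequence that tends to $0$ in probability tends to $0$ in every $L^p$.} We use this rule throughout.

The norms $\|S\|$ and $\|\Theta\|^2/D$ are tame \cite[Theorem 4.4.5]{versh}. So are $\sigma$ and $\sigma'$ evaluated at $\langle x_i,\theta_j\rangle/\sqrt D$, because $\E e^{u\langle x_i,\theta_j\rangle/\sqrt D}=(1-u^2/D)^{-D/2}$ for $u^2<D$. By Jensen's inequality, the norm of a given row or column of $Z$ is tame. Finally, a positive definite $M$ satisfies $1/(M^{-1})_{ii}\le M_{ii}$, so $1/G_{00}$ and $1/H_{11}$ are tame.

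\paragraph{Negligible matrices}
Write $A\approx B$ if $\E\|A-B\|_\HS^2=o(D)$, where $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm. This relation is preserved by $\E_\Theta$. For symmetric $M,M'\succeq\kappa I$,
\begin{equation}\label{eq:pert}
M^{-1}\approx M'^{-1}\quad\text{if}\quad M\approx M'\quad\text{or}\quad\operatorname{rank}(M-M')\le1 .
\end{equation}
Indeed $M^{-1}-M'^{-1}=M^{-1}(M'-M)M'^{-1}$. Its Hilbert--Schmidt norm is at most $\kappa^{-2}\|M-M'\|_\HS$, and at most $\kappa^{-1}$ in the rank-one case.

\subsection{Appending the test point}

The left sides of \eqref{eq:1}--\eqref{eq:lin} depend on $\beta$ only through $\|\beta\|$, by rotating $\tX$ and $\Theta$ together. We therefore take $\beta$ uniform on its sphere and independent of everything else, so that $\E\beta\beta^\top=F^2I/D$. The inner averages are taken at fixed $\beta$. Let $\hat\Psi$ denote the left sides of \eqref{eq:1}--\eqref{eq:6} at finite size, without their factors $F^2$ or $\tau^2$. Define
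\[
w=Ge_0/G_{00}\in\R^n .
\]
Then $w_0=1$, and $\|w\|\le1/(\kappa G_{00})$ is tame.

\begin{lemma}\label{lem:loo}
If $G$ is formed with $\lambda NP/D^2$ in place of $\kappa$, then $\hat f(x)=-\sum_{i\ge1}w_iy_i$, and
\begin{align*}
1-\hat\Psi_1&=\E\,e_0^\top Sw, & 1-2\hat\Psi_1+\hat\Psi_2^v&=\E\,w^\top Sw, & 1+\hat\Psi_3^v&=\E\|w\|^2,\\
&& 1-2\hat\Psi_1+\hat\Psi_2^e&=\E\,\bar w^\top S\bar w, & 1+\hat\Psi_3^e&=\E\|\bar w\|^2 .
\end{align*}
\end{lemma}

\begin{proof}
Let $M=G^{-1}$, and let $\mathrm T=\{1,\dots,N\}$ index the training points. The kernel form of ridge regression is $\hat f(x)=M_{0\mathrm T}M_{\mathrm{TT}}^{-1}y$. Since $Mw$ is a multiple of $e_0$, we have $M_{\mathrm T0}+M_{\mathrm{TT}}w_{\mathrm T}=0$, which is the first claim. Consequently
\[
\langle\beta,x\rangle-\hat f(x)=\langle\tX^\top w,\beta\rangle+\sum_{i\ge1}w_i\varepsilon_i ,
\]
and the same holds for $\E_\Theta\hat f$ with $\bar w$. Taking second moments in $\beta$ and $\varepsilon$ gives the five identities.
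\end{proof}

Two vectors $w,w'$ depending only on $(\tX,\Theta)$, with $w_0=w_0'=1$, give predictors whose mean square difference is at most
\begin{equation}\label{eq:stab}
\E\big[(F^2\|S\|+\tau^2)\,\|w-w'\|^2\big].
\end{equation}
Replacing $\lambda NP/D^2$ by its limit $\kappa$ changes $G$ by $o(1)$ in operator norm, hence $w$ by $o(1)$ in every $L^p$. By \eqref{eq:stab} this does not affect the limits, so we use $\kappa$ from now on.

\begin{lemma}\label{lem:diag}
$\Var G_{00}\to0$ and $\Var H_{11}\to0$.
\end{lemma}

\begin{proof}
Let $B=\max_{i,j}|\sigma'(\langle x_i,\theta_j\rangle/\sqrt D)|$. Bounding a maximum by a sum gives $\E B^8=O(D^2)$. The function $G_{00}$ of $(\tX,\Theta)$ is bounded and locally Lipschitz, and almost everywhere
\[
dG_{00}=-2\,(Ge_0)^\top dZ\,(Z^\top Ge_0),\qquad
\|dZ\|_\HS\le\frac BD\big(\|\Theta\|\,\|d\tX\|_\HS+\|\tX\|\,\|d\Theta\|_\HS\big).
\]
By (F1), \eqref{eq:svd} and H\"older's inequality,
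\[
\Var G_{00}\le\frac{4}{\kappa^3D}\,\E\Big[B^2\Big(\|S\|+\frac{\|\Theta\|^2}{D}\Big)\Big]=O(D^{-1/2}).
\]
Exchanging $\tX$ and $\Theta$ gives the claim for $H_{11}$.
\end{proof}

\subsection{Averaging over the random feature vectors}

\begin{lemma}\label{lem:kernel}
Let $\Phi=D\,\E_\Theta[z_1z_1^\top]$ and $m=\sqrt D\,\E_\Theta z_1$. Then $\Phi\approx mm^\top+\mu_1^2S+\mu_\star^2I$.
\end{lemma}

\begin{proof}
Let $\rho_i=\|x_i\|/\sqrt D$, which tends to $1$ in probability. Let $c$ be the cosine of the angle between $x_0$ and $x_1$, so that $\sqrt D\,c$ is tame. Write $\sigma_k(\rho)$ for the Hermite coefficients of $u\mapsto\sigma(\rho u)$. Then $m_i=\sigma_0(\rho_i)$, and $\Phi_{ii}=\sum_k\sigma_k(\rho_i)^2$ is tame. By dominated convergence, $\sigma_0$, $\sigma_1$ and $\sum_k\sigma_k^2$ are continuous in $\rho$. At $\rho=1$ they equal $\mu_0$, $\mu_1$ and $\mu_0^2+\mu_1^2+\mu_\star^2$.

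Let $Y=\Phi-mm^\top-\mu_1^2S-\mu_\star^2I$. The above shows that $Y_{00}\to0$ in probability. By (F2) and Cauchy--Schwarz,
\[
|Y_{01}|\le|c|\,\big|\sigma_1(\rho_0)\sigma_1(\rho_1)-\mu_1^2\rho_0\rho_1\big|+c^2\sqrt{\Phi_{00}\Phi_{11}},
\]
so $\sqrt D\,Y_{01}\to0$ in probability too. Both sequences are tame. Hence $\E\|Y\|_\HS^2=n\,\E Y_{00}^2+n(n-1)\,\E Y_{01}^2=o(D)$.
\end{proof}

With $t$ as in \eqref{eq:t}, define positive numbers $g$ and $\nu$ by $\kappa g=\psi_2-\delta(t)$ and $\nu=\psi_1-\delta(t)$. Equation \eqref{eq:t} says that $t=g\nu$, so
\begin{equation}\label{eq:sys}
\kappa g+\delta(g\nu)=\psi_2,\qquad \nu+\delta(g\nu)=\psi_1 .
\end{equation}
For $a=\kappa+\mu_\star^2\nu$ and $b=\mu_1^2\nu$, the first of these is exactly the equation in (F3). Put
\[
L=(a+bS)^{-1},\qquad s=\frac{g}{1+bg}=(1-\ell)\,g .
\]

\begin{lemma}\label{lem:res}
For every $\kappa>0$, we have $\bar G\approx L$, $\ \frac1D\E\Tr G\to g$ and $\frac1D\E\Tr SG\to s$.
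\end{lemma}

\begin{proof}
Let $h=\E H_{11}$ and $\nu_D=\kappa hP/D=\frac\kappa D\E\Tr H\in[0,P/D]$. The matrix $G_j=(G^{-1}-z_jz_j^\top)^{-1}$ does not depend on $\theta_j$. The Sherman--Morrison formula and \eqref{eq:svd} give
\[
G_jz_j=\frac{Gz_j}{1-z_j^\top Gz_j}=\frac{Gz_j}{\kappa H_{jj}} .
\]
Therefore, with $J$ the diagonal matrix of entries $J_{jj}=(H_{jj}-h)/H_{jj}$,
\begin{equation}\label{eq:key}
I-\kappa G=\sum_{j=1}^PGz_jz_j^\top=\kappa h\sum_{j=1}^PG_jz_jz_j^\top+GZJZ^\top .
\end{equation}
The entry $J_{11}$ is tame and tends to $0$ in probability by Lemma~\ref{lem:diag}. So the last term is negligible:
\[
\E\|GZJZ^\top\|_\HS^2\le\kappa^{-1}P\,\E\big[J_{11}^2\|z_1\|^2\big]=o(D).
\]
Applying $\E_\Theta$ to \eqref{eq:key} now gives $I-\kappa\bar G\approx\nu_D\bar G_1\Phi$. Since $\bar G_1\approx\bar G$ by \eqref{eq:pert}, this reads $\bar G_1(\kappa+\nu_D\Phi)\approx I$. Multiply on the right by $(\kappa+\nu_D\Phi)^{-1}$, whose norm is at most $\kappa^{-1}$. Then use Lemma~\ref{lem:kernel} and both cases of \eqref{eq:pert}:
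\begin{equation}\label{eq:Gbar}
\bar G\approx(\kappa+\nu_D\Phi)^{-1}\approx\big(\kappa+\mu_\star^2\nu_D+\mu_1^2\nu_DS\big)^{-1}.
\end{equation}

It remains to identify $\nu_D$. Take a subsequence along which $\nu_D\to\nu_\infty$. Along it, \eqref{eq:pert} lets us replace $\nu_D$ by $\nu_\infty$ in the last member of \eqref{eq:Gbar}. Since $|\Tr A|\le\sqrt n\,\|A\|_\HS$, (F3) gives $\frac1D\E\Tr G\to g_\infty>0$, with $\kappa g_\infty+\delta(g_\infty\nu_\infty)=\psi_2$. The last identity of \eqref{eq:svd} gives $\psi_1-\nu_\infty=\psi_2-\kappa g_\infty$. Thus $(g_\infty,\nu_\infty)$ solves \eqref{eq:sys}, and $\nu_\infty>0$ because $\delta(0)=0$. So $g_\infty\nu_\infty$ solves \eqref{eq:t}, and uniqueness gives $(g_\infty,\nu_\infty)=(g,\nu)$.

Hence $\nu_D\to\nu$ along the whole sequence, and $\bar G\approx L$. The two trace limits follow from (F3), because $S$ does not depend on $\Theta$ and $\|S\|$ is tame.
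\end{proof}

\subsection{Computation of the \emph{vanilla} terms}

The points $x_0,\dots,x_N$ are exchangeable. So for each product $A$ of the matrices $S,G,\bar G,L$, we have $\E A_{00}=\frac1n\E\Tr A$. In particular, Lemmas~\ref{lem:diag} and~\ref{lem:res} give $G_{00}\to\gamma:=g/\psi_2$ in probability, and $\E\|(\bar G-L)e_0\|^2\to0$. Since $w-Ge_0/\gamma=(1-G_{00}/\gamma)\,w$, it follows that
\begin{equation}\label{eq:w}
\|w-Ge_0/\gamma\|\to0\quad\text{and}\quad\|\bar w-Le_0/\gamma\|\to0\qquad\text{in every }L^p .
\end{equation}
By Lemma~\ref{lem:loo}, $1-\hat\Psi_1=\frac{1}{n\gamma}\E\Tr SG+o(1)\to s/g=1-\ell$. This is \eqref{eq:1}.

In the same way, for $A\in\{I,S\}$,
\begin{equation}\label{eq:der}
\E\,w^\top Aw=\frac{\psi_2}{g^2}\cdot\frac1D\E\Tr AG^2+o(1)=-\frac{\psi_2}{g^2}\,\frac{\partial}{\partial\kappa}\Big(\frac1D\E\Tr AG\Big)+o(1).
\end{equation}
The function $\E\Tr AG$ is convex in $\kappa$, because $A\succeq0$. Also $g$, $\nu$ and $s$ are smooth in $\kappa$, because \eqref{eq:t} expresses $\kappa$ as a smooth function of $t$ with negative derivative. With dots for derivatives in $\kappa$, (F4) and Lemmas~\ref{lem:loo} and~\ref{lem:res} give
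\[
1+\hat\Psi_3^v\to-\psi_2\,\dot g/g^2,\qquad 1-2\hat\Psi_1+\hat\Psi_2^v\to-\psi_2\,\dot s/g^2 .
\]
Differentiate \eqref{eq:sys} and the identity $1/s=1/g+\mu_1^2\nu$. Using $t\delta'(t)=\omega$, $\kappa g+\omega=\psi_2-\ell^2$ and $\nu+\omega=\psi_1-\ell^2$, we get
\begin{equation}\label{eq:linsys}
(\psi_2-\ell^2)\frac{\dot g}{g}+\omega\frac{\dot\nu}{\nu}=-g,\qquad
\omega\frac{\dot g}{g}+(\psi_1-\ell^2)\frac{\dot\nu}{\nu}=0,\qquad
-\frac{\dot s}{g^2}=(1-\ell)^2\Big(\mu_1^2\dot\nu-\frac{\dot g}{g^2}\Big).
\end{equation}
The first two equations have determinant $\Delta$, and give $-\dot g/g^2=(\psi_1-\ell^2)/\Delta$ and $\dot\nu=t\omega/\Delta$. As $\mu_1^2t=\ell/(1-\ell)$, this proves \eqref{eq:2} and \eqref{eq:3}.

\subsection{Computation of the \emph{ensembling} terms}

By \eqref{eq:w}, formula \eqref{eq:der} holds with $\bar w$ and $L$ in place of $w$ and $G$. The derivative is now taken in $a$ at fixed $b$, that is, in $\kappa$ at fixed $\nu$. The limits of the traces are given by (F3), which is the first equation of \eqref{eq:sys}, and (F4) applies as before. We therefore keep the first and third equations of \eqref{eq:linsys} and set $\dot\nu=0$:
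\[
1+\hat\Psi_3^e\to\frac{\psi_2}{\psi_2-\ell^2},\qquad 1-2\hat\Psi_1+\hat\Psi_2^e\to\frac{\psi_2(1-\ell)^2}{\psi_2-\ell^2}.
\]
These are \eqref{eq:5} and \eqref{eq:4}.

\subsection{Computation of the \emph{divide and conquer} term}

The proof of Lemma~\ref{lem:loo}, applied to $M=a+bS$, shows that $w^{\rm lin}=Le_0/L_{00}$ is the weight vector of the predictor $f_{\rm lin}$ in \eqref{eq:lin}. The zeroth coordinate of \eqref{eq:w} gives $L_{00}\to\gamma$ in probability, and $1/L_{00}\le a+bS_{00}$ is tame. So $\|\bar w-w^{\rm lin}\|\to0$ in every $L^p$, and \eqref{eq:stab} proves \eqref{eq:lin}.

The matrix $\E[b\,(bX^\top X+aD\,I)^{-1}X^\top X]$ commutes with every orthogonal matrix, so it equals $\ell_DI$ for some $\ell_D\in[0,1]$. Thus $\E_{X,\varepsilon}f_{\rm lin}(x)=\ell_D\langle\beta,x\rangle$. By \eqref{eq:lin} and Jensen's inequality,
\[
\E\big(\E_{X,\Theta,\varepsilon}\hat f(x)-\ell_D\langle\beta,x\rangle\big)^2\to0 .
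\]
Hence $\hat\Psi_1=\ell_D+o(1)$ and $\hat\Psi_2^d=\ell_D^2+o(1)$. With \eqref{eq:1}, this gives \eqref{eq:6} and completes the proof of the theorem. \qed

\section{Agreement with the Replica Expressions}\label{app:replica}

This appendix is algebra only and is not used in the proof. In Appendices B and C of \cite{drbk}, each $\Psi$ is built from a prefactor $P_\Psi$ and an action. The printed expressions contain some inconsistencies, which we resolve as follows.
\begin{itemize}
\item $\Psi_1$ is the value of $P_{\Psi_1}$ at the saddle point. The printed Hessian trace would be $O(1/D)$.
\item The cross terms ($M_XM_W$ and $P_{WX}$) are printed with both signs. We always take the minus sign.
\item For $M_X$, $M_W$, $N_X$ and the vanilla action we use the matrix definitions in their Appendix C. All other expressions are taken from their Appendix B.
\end{itemize}

\paragraph{Saddle point}
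The saddle point $(q,r)$ is a critical point of
\[
S_0=\kappa\psi_1q+\psi_2\log\Lambda+\frac rq+(1-\psi_1)\log q-\log r,\qquad \Lambda=1+\mu_1^2\psi_1r+\mu_\star^2\psi_1q .
\]
Take $q=\nu/(\kappa\psi_1)$ and $r=(1-\ell)q$. Then $\Lambda=\psi_2/(\kappa g)$ by \eqref{eq:sys}, and
\[
r\,\partial_rS_0=\ell+(1-\ell)-1=0,\qquad q\,\partial_qS_0=\nu+\delta(t)-\psi_1=0 .
\]

\paragraph{Prefactors}
Let the $2\times2$ order parameters $Q$ and $R$ have diagonal entries $q,r$ and off-diagonal entries $\tilde q=\alpha q$, $\tilde r=\rho r$. Put $U=\mu_1^2\psi_1R$, $V=\mu_\star^2\psi_1Q$, $A=(I+U)^{-1}$ and $T=(I+U+V)^{-1}$. These matrices commute, and
\[
\mu_1^2\psi_1M_X=I-A,\qquad \mu_\star^2\psi_1M_W=VTA^{-1},\qquad \mu_1^2\psi_1N_X=UA^2 .
\]
Substitution reduces the prefactors to
\[
P_{\Psi_1}=\psi_2(UT)_{11},\qquad P_{\Psi_3^v}=D\psi_2(U+V)_{12}(I-T)_{12},\qquad P_{\Psi_2^v}=P_{\Psi_3^v}+D\psi_2^2(U+V)_{12}(UT^2)_{12}.
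\]
The ensemble prefactors have $U_{12}$ in place of $(U+V)_{12}$. At the saddle point, $P_{\Psi_1}=\ell$. With $\xi=\ell\rho+\mu_\star^2t\,\alpha$, to second order in $(\alpha,\rho)$,
\[
P_{\Psi_3^v}=D\xi^2/\psi_2,\qquad P_{\Psi_2^v}=(1-2\ell)\,D\xi^2/\psi_2+D\ell\,\xi\rho,\qquad P_{\Psi_2^d}=D\ell^2\rho^2 .
\]
Up to multiples of $\alpha\rho$, the ensemble prefactors are the vanilla ones with $\xi$ replaced by $\ell\rho$.

\paragraph{Fluctuations}
The parts of the three actions that are quadratic in $(\alpha,\rho)$ are
\[
\mathcal S^v=(\psi_1-\ell^2)\alpha^2+\big(\rho-(1-\ell)\alpha\big)^2-\frac{\xi^2}{\psi_2},\qquad
\mathcal S^e=\psi_1\alpha^2+\Big(1-\frac{\ell^2}{\psi_2}\Big)\rho^2,\qquad
\mathcal S^d=\psi_1\alpha^2+\rho^2 .
\]
The Hessian trace of \cite{drbk} is the mean $\langle P_\Psi\rangle$ under the Gaussian weight proportional to $e^{-D\mathcal S/2}$. The form $\mathcal S^v$ has determinant $\Delta/\psi_2$, and inverting it gives
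\[
\frac{D\langle\xi^2\rangle}{\psi_2}=\frac{\psi_2(\psi_1-\ell^2)}{\Delta}-1,\qquad
D\langle\xi\rho\rangle=\frac{\psi_2}{\Delta}\big[\ell(\psi_1-\ell^2)+(1-\ell)\,\omega\big].
\]
Under $\mathcal S^e$ and $\mathcal S^d$ we have $\langle\alpha\rho\rangle=0$, and $D\langle\rho^2\rangle$ equals $\psi_2/(\psi_2-\ell^2)$ and $1$ respectively. Inserting these means into the prefactors gives exactly \eqref{eq:2}--\eqref{eq:6}.

\end{document}
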